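# Linear Convergence of the Alternating Manifold Proximal Gradient Method for Sparse PCA and Sparse CCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ma, Xue and Zou proved that their alternating manifold proximal gradient method (A-ManPG) has stationary limit points and finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. For the sparse PCA and sparse CCA models it was designed to solve, we improve this to linear convergence of the whole sequence and $O(\log(1/\epsilon))$ iterations, uniformly over the starting points in a sublevel set. The algorithm and the models are unchanged, and no second-order or complementarity condition is assumed. With one component, the result holds for *every* data set, except for finitely many penalty values in sparse PCA and an algebraic curve of penalty pairs in sparse CCA. With several components and arbitrary penalties, it holds for almost every data set in sparse CCA with nonsingular sample covariances. For almost every data set it also holds for sparse CCA with a small covariance regularization, and for sparse PCA in three explicit regimes. An example shows that exceptional instances exist.

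## 1 Introduction

Principal component analysis (PCA) summarizes a data matrix $X\in\mathbb R^{n\times p}$ by a few linear combinations of its columns. Canonical correlation analysis (CCA) looks for combinations that correlate with those of a second matrix $Y\in\mathbb R^{n\times q}$. In high dimensions one wants each combination to involve few variables, and both tasks become nonsmooth problems on manifolds. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

**Sparse PCA.** Let $\Sigma=X^\top X$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Up to an additive constant, the model of Zou, Hastie and Tibshirani [21] for $r$ components is
$$
\min_{A,B\in\mathbb R^{p\times r}}\ \mathrm{Tr}(B^\top\Sigma B)-2\mathrm{Tr}(A^\top\Sigma B)+\mu\|B\|^2+\sum_{j=1}^r\mu_j\|B_j\|_1\quad\text{s.t. } A^\top A=I_r. \tag{1.1}
$$
Here $B_j$ is the $j$-th column of $B$, and $\mu,\mu_j>0$.

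**Sparse CCA.** Let $\|A\|_{2,1}$ be the sum of the norms of the rows of $A$. The model used in [5] is
$$
\begin{aligned}
\min_{A\in\mathbb R^{p\times r},\,B\in\mathbb R^{q\times r}}\ &-\mathrm{Tr}(A^\top X^\top YB)+\tau_1\|A\|_{2,1}+\tau_2\|B\|_{2,1}\\
\text{s.t. }\ &A^\top M_xA=I_r,\quad B^\top M_yB=I_r,
\end{aligned}\tag{1.2}
$$
where $\tau_1,\tau_2>0$ and
$$M_x=(1-\alpha)X^\top X+\alpha I,\qquad M_y=(1-\alpha)Y^\top Y+\alpha I,\qquad 0\le\alpha\le\tfrac12.$$
We always assume $M_x,M_y\succ0$. The basic model has $\alpha=0$, and a small $\alpha>0$ is used when a sample covariance is singular.

Chen, Ma, Xue and Zou [5] introduced A-ManPG for these two problems. Their Theorem 3.3 gives stationarity of limit points and an $O(\epsilon^{-2})$ iteration bound. We prove a linear rate and an $O(\log(1/\epsilon))$ bound.

The proof has two steps. For generic parameters, the derivative of the Lagrangian *with respect to the parameters* is stable: at an approximate stationary point, its error is at most proportional to the residual. This does not control the point itself, because stationary points need not be isolated. We then use the algebra of each model to show that it nevertheless controls the objective value to second order.

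Section 2 reviews earlier results. Section 3 states the algorithm and our theorems, and Section 4 gives an exceptional instance. The theorems are proved in the Appendix.

## 2 Existing Results

### 2.1 Global complexity

The order $\epsilon^{-2}$ was obtained for the one-block method ManPG in [4], and recently for a single-loop Riemannian ADMM by Si, Deng and Huang [17]. For general composite problems in unrestricted dimension, it is optimal for deterministic first-order methods even when the smooth term is quadratic [22]. Cortild and Cartis [7] obtain logarithmic bounds for gradient descent after a random perturbation of a suitably structured objective.

### 2.2 Local rates

Huang and Wei [12] and He, Liu, Qian and Pan [11] prove whole-sequence convergence of related methods under the Kurdyka–Łojasiewicz (KL) property. Their rates are linear if the KL exponent is $1/2$. Semialgebraicity provides some exponent, but does not say which. Chen and Huang [3] prove a superlinear rate for a ManPG/Newton hybrid under regularity and second-order conditions at a limit point, and they perturb the constraints generically to restore transversality. Solari [18] proves linear convergence of polar ascent at nondegenerate solutions of other sparse PCA models.

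The exponent $1/2$ is known for $\ell_1$-regularized quadratics without constraints [14]. It is also known for linear and certain homogeneous quadratic functions on the Stiefel manifold [20, 15]. Exponents on a single sphere are studied in [13, 6]. That setting is the nearest to (1.1) with $r=1$, where $B$ can be eliminated.

The closest generic result is that of Drusvyatskiy, Ioffe and Lewis [9]. They show that a semialgebraic problem has finitely many stationary points, all nondegenerate, after a generic linear term is added. This does not describe (1.1) and (1.2), which contain no such term. For instance, when $r\ge2$, problem (1.2) has no isolated stationary point for any data, since it is invariant under $(A,B)\mapsto(AQ,BQ)$ for orthogonal $Q$. We know of no earlier linear rate for A-ManPG on these models that does not assume a property of the unknown limit.

## 3 A Unified Linear Convergence Analysis

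Both models have the form
$$
\min\ F(x):=H(A,B)+f(A)+g(B)\quad\text{s.t. } x=(A,B)\in\mathcal M:=\mathcal M_1\times\mathcal M_2. \tag{3.1}
$$
Here $H$ consists of the trace terms, and $f,g$ are the convex penalties. The sublevel sets of $F$ on $\mathcal M$ are compact. We fix a retraction $R$ on each compact factor. In (1.1), $\mathcal M_2=\mathbb R^{p\times r}$ and $R_B(D)=B+D$.

**Algorithm 1 (A-ManPG [5]).** Choose $x_0\in\mathcal M$, $t_1,t_2>0$ and $\gamma,\delta\in(0,1)$ with $\delta\max\{t_1,t_2\}<1$. For $k=0,1,\dots$:

1. Compute
$$D_k^A=\arg\min_{D\in\mathrm T_{A_k}\mathcal M_1}\ \langle\nabla_AH(A_k,B_k),D\rangle+f(A_k+D)+\tfrac1{2t_1}\|D\|^2.$$
2. Set $A_{k+1}=R_{A_k}(\sigma D_k^A)$, with the largest $\sigma\in\{1,\gamma,\gamma^2,\dots\}$ that lowers $F$ by at least $\delta\sigma\|D_k^A\|^2$.
3. Compute
$$D_k^B=\arg\min_{D\in\mathrm T_{B_k}\mathcal M_2}\ \langle\nabla_BH(A_{k+1},B_k),D\rangle+g(B_k+D)+\tfrac1{2t_2}\|D\|^2.$$
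4. Set $B_{k+1}=R_{B_k}(\sigma D_k^B)$, choosing $\sigma$ by the same rule.

As in [5], $x_k$ is called *$\epsilon$-stationary* if $\|D_k^A\|^2+\|D_k^B\|^2\le\epsilon^2$.

**Definition 3.1.** A-ManPG has *logarithmic complexity at level $F_0$* if there are $C>0$ and $\varrho\in(0,1)$ such that every run with $F(x_0)\le F_0$ has the following properties.

1. The sequence $x_k$ converges to a stationary point $\bar x$, and $\limsup_k\|x_k-\bar x\|^{1/k}\le\varrho$.
2. For every $\epsilon\in(0,1]$, at most $C\log(2/\epsilon)$ iterates of the entire run fail to be $\epsilon$-stationary.

The second property bounds, in particular, the index of the first $\epsilon$-stationary iterate. Our first theorem places no restriction on the data or the dimensions.

**Theorem 3.2 (one component, every data set).** Let $r=1$.

1. For every $X$ and $\mu>0$, and for all but finitely many $\mu_1>0$, A-ManPG applied to (1.1) has logarithmic complexity at every level.
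2. For every $X,Y,\alpha$, there is a nonzero polynomial $P$ such that A-ManPG applied to (1.2) has logarithmic complexity at every level whenever $P(\tau_1,\tau_2)\neq0$.

In the next two theorems, the dimensions, the penalties and $\alpha$ are fixed arbitrarily. *Generic* data are those outside the zero set of a nonzero polynomial that depends only on these quantities. Data drawn from a density are generic with probability one.

**Theorem 3.3 (sparse CCA).** For generic $(X,Y)$, A-ManPG applied to (1.2) has logarithmic complexity at level $F_0\ge0$ in each of the following cases:

- (a) $\alpha=0$, with $r$ and $F_0$ arbitrary;
- (b) $2\alpha(F_0+2r)^3\max\{1,\|X\|_2,\|Y\|_2\}<\min\{\tau_1,\tau_2\}^3$;
- (c) $r=1$ and $F_0=0$, with $\alpha$ arbitrary.

**Theorem 3.4 (sparse PCA).** For generic $X$, A-ManPG applied to (1.1) has logarithmic complexity at every level in each of the following cases:

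- (a) $r\le2$;
- (b) $4\mu>\lambda_1+\dots+\lambda_r$;
- (c) $p\ge n+4\lambda_1^2\sum_j\mu_j^{-2}$.

For generic $X$ outside these cases, a run converges linearly if it has a limit point $(\bar A,\bar B)$ satisfying the following condition.

> **(N)** The symmetric matrix $\Sigma-\Sigma\bar B\bar A^\top$, restricted to the range of $\Sigma$, has no zero eigenvalue and no pair of opposite eigenvalues.

**Remark 3.5.** The constants $C$ and $\varrho$ depend on the instance, the level and the algorithm's parameters, and we do not estimate them. They do not depend on $x_0$ or $\epsilon$. Theorems 3.3 and 3.4 also apply to generic centered data. Indeed, the models depend only on the Gram matrix, and centered data can be written in $n-1$ orthonormal coordinates.

## 4 An Exceptional Instance

The exceptional sets in Theorems 3.2(2) and 3.3 cannot be dropped.

**Proposition 4.1.** There is an instance of (1.2) with $r=1$ and $\alpha=0$ such that, for every small $\epsilon$, some run needs $\Omega(\epsilon^{-1/2})$ iterations to reach an $\epsilon$-stationary point.

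*Proof.* Let $u=(3,4)^\top/5$, $d=(4,-3)^\top/5$ and $\tau_1=\tau_2=1/2$. Choose data with
$$X^\top X=Y^\top Y=I_2,\qquad X^\top Y=\tfrac1{10}(8uu^\top+ud^\top+du^\top+dd^\top).$$
Such data exist because the last matrix has spectral norm below one. Put $A=u\cos a+d\sin a$ and $B=u\cos b+d\sin b$. Near $\bar x=(u,u)$ all entries are positive, $F$ is analytic, and
$$10F=6+\tfrac12(a-b)^2+\tfrac12ab(a+b)+O\big((a^2+b^2)^2\big).$$
Taking the sum and the difference of the partial derivatives gives $\|\operatorname{grad}F(x)\|\ge c\|x-\bar x\|^2$ near $\bar x$, for some $c>0$. In this neighborhood the subproblems return block gradient steps. Hence $\|D_k^A\|+\|D_k^B\|$ is bounded above and below by constant multiples of $\|\operatorname{grad}F(x_k)\|$.

Start at $a=b=z$, with $z>0$ small. Let $K$ be the first index with $\|x_K-x_0\|\ge\frac12\|x_0-\bar x\|$. For a small constant $c'$, no earlier iterate is $\epsilon$-stationary with $\epsilon=c'z^2$. We may assume $K<\infty$.

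We have $\|x_K-\bar x\|=O(z)$. The quadratic term of $F$ is nonnegative and vanishes at $x_0$, so $F(x_0)-F(x_K)=O(z^3)$. By Cauchy–Schwarz and Lemma D.1,
$$\|x_K-x_0\|^2\le K\sum_{k<K}\|x_{k+1}-x_k\|^2=O(Kz^3).$$
The left side is of order $z^2$, so $K=\Omega(1/z)=\Omega(\epsilon^{-1/2})$. ∎

## 5 Conclusion

Under the hypotheses of Theorems 3.2–3.4, A-ManPG converges linearly on the original sparse PCA and sparse CCA models, and its iteration count is logarithmic in the accuracy. Two cases remain incomplete. For sparse PCA with $r\ge3$ outside regimes (b) and (c), we have not shown that (N) holds generically. For sparse CCA with $r\ge2$, we require $\alpha$ to be zero or small.

## Appendix A. Preliminaries on Manifold Optimization

Let $\mathrm N_x\mathcal M$ be the normal space at $x$. The stationarity residual is
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\ \nabla H(x)+\partial f(A)\times\partial g(B)+\mathrm N_x\mathcal M\big).$$
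It is lower semicontinuous, and its zeros are the stationary points in the sense of [5].

For each factor $\mathcal M_i$ there is $\nu>0$ such that, for all $a,a'\in\mathcal M_i$ and $D\in\mathrm T_a\mathcal M_i$,
$$
\begin{gathered}
\|R_a(D)-a\|\le\nu\|D\|,\qquad \|R_a(D)-a-D\|\le\nu\|D\|^2,\\
\operatorname{dist}(a'-a,\mathrm T_a\mathcal M_i)\le\nu\|a'-a\|^2.
\end{gathered}\tag{A.1}
$$
On a compact factor, the first two bounds are from [2]. The third follows from compactness and the local description of the manifold as a graph over its tangent space. On the Euclidean factor, the last two left sides vanish.

**Definition A.1.** A stationary point $\bar x$ has *property (Q)* if, for some $C$,
$$|F(x)-F(\bar x)|\le C\operatorname{res}(x)^2\quad\text{for all }x\in\mathcal M\text{ near }\bar x.$$

This is a two-sided KL inequality with exponent $1/2$. We need the side $F(x)<F(\bar x)$ to bound the time spent leaving saddle points.

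## Appendix B. Generic Stability of the Lagrangian

We use the following standard facts [8]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. We also use this form of Pawłucki's theorem [16].

**Puiseux's theorem with parameters.** Let $U\subset\mathbb R^m$ be an open ball, and let $w$ be a bounded semialgebraic map on $(0,1)\times U$. There are an open ball $U'\subset U$, an integer $N\ge1$ and $t_0>0$ such that $w(t^N,\theta)$ extends analytically from $(0,t_0)\times U'$ to $(-t_0,t_0)\times U'$.

Consider the family of problems
$$\min_x\ h(x,\theta)+\varphi(x)\quad\text{s.t. } c(x,\theta)=0,\qquad\theta\in\mathbb R^m.$$
Here $h$ and $c$ are polynomial, and $\varphi$ is finite, convex and semialgebraic. Define
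$$
\begin{aligned}
\mathcal L(x,s,\theta)&=h(x,\theta)+\langle s,c(x,\theta)\rangle,\\
\mathcal G_\theta&=\{(x,s,e):\ c(x,\theta)=0,\ e\in\nabla_x\mathcal L(x,s,\theta)+\partial\varphi(x)\}.
\end{aligned}
$$
The next lemma combines the classical envelope formula with an argument on families of curves, of the kind used for generic regularity of stratifications [19].

**Lemma B.1.** For all $\theta$ outside the zero set of a nonzero polynomial, the following holds. For every $(\bar x,\bar s,0)\in\mathcal G_\theta$ there is $t\in(0,1)$ such that
$$\|\nabla_\theta\mathcal L(x,s,\theta)-\nabla_\theta\mathcal L(\bar x,\bar s,\theta)\|\le\|e\|/t$$
for all $(x,s,e)\in\mathcal G_\theta$ within distance $t$ of $(\bar x,\bar s,0)$.

*Proof.* The set of $\theta$ for which the assertion fails is semialgebraic. Suppose it contains a ball $U$. Select semialgebraically a violating point $(\bar x,\bar s)(\theta)$. For each $t\in(0,1)$, select also $(x,s,e)(t,\theta)\in\mathcal G_\theta$ within distance $t$ of $(\bar x,\bar s,0)$ such that
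$$\|e\|<t\,\|\nabla_\theta\mathcal L(x,s,\theta)-\nabla_\theta\mathcal L(\bar x,\bar s,\theta)\|. \tag{B.1}$$
After shrinking $U$, these maps are bounded. Shrink $U$ again and replace $t$ by $t^N$, which preserves (B.1). By Puiseux's theorem, we may assume that $x,s,e$ and $\varphi(x)$ extend analytically across $t=0$. At $t=0$, the first three equal $\bar x,\bar s,0$.

Let $\psi(t,\theta)=h(x,\theta)+\varphi(x)$. Fix a point $(t,\theta)$ with $t>0$, and any $\xi\in\partial\varphi(x(t,\theta))$. The differentiable function $\varphi(x(\cdot))-\langle\xi,x(\cdot)\rangle$ has a minimum at this point. Thus $d(\varphi\circ x)=\langle\xi,dx\rangle$ there. Taking $\xi=e-\nabla_x\mathcal L$ and differentiating $c(x,\theta)=0$, we obtain
$$\partial_t\psi=\langle e,\partial_tx\rangle,\qquad\nabla_\theta\psi=\nabla_\theta\mathcal L(x,s,\theta)+(\partial_\theta x)^\top e. \tag{B.2}$$
By continuity these identities hold at $t=0$ as well.

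If $e\equiv0$, then $\psi$ does not depend on $t$. By (B.2), neither does $\nabla_\theta\mathcal L(x,s,\theta)$. This contradicts (B.1).

Otherwise $e=t^b\tilde e$, where $b\ge1$, $\tilde e$ is analytic and $\tilde e(0,\cdot)\not\equiv0$. By the first identity, $\psi(t,\theta)-\psi(0,\theta)$ is divisible by $t^{b+1}$, and so is its $\theta$-gradient. The second identity then gives
$$\nabla_\theta\mathcal L(x,s,\theta)-\nabla_\theta\mathcal L(\bar x,\bar s,\theta)=O(t^b).$$
At a parameter with $\tilde e(0,\theta)\ne0$, the left side of (B.1) has order $t^b$ and the right side is $O(t^{b+1})$. This is again a contradiction. ∎

**Test sequences.** Suppose that (Q) fails at $\bar x$. Then there are feasible points $x^{(l)}\to\bar x$ with
$$|F(x^{(l)})-F(\bar x)|>l\,\eta_l^2,\qquad\eta_l=\operatorname{res}(x^{(l)}).$$
In particular $\eta_l\to0$. Choose multipliers $s^{(l)}$ attaining the residuals. They are bounded, because the constraint gradients of our models are linearly independent and $\partial\varphi$ is locally bounded. Pass to a subsequence on which $s^{(l)}\to\bar s$ and the sign pattern of $x^{(l)}$ is constant. Then $(\bar x,\bar s,0)\in\mathcal G_\theta$.

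To prove (Q), it suffices to show that $F(x)-F(\bar x)=O(\eta^2)$ along any such *test sequence*. We drop the index $l$ and mark limits with a bar.

We will use the following known fact about $\ell_1$-regularized quadratics (cf. [14]).

**Lemma B.2.** Let $P$ be a quadratic polynomial, and let $\varphi(x)=\sum_i\omega_i|x_i|$ with $\omega_i\ge0$. If $\operatorname{dist}(0,\nabla P(x)+\partial\varphi(x))=O(\eta)$ along a test sequence, then
$$(P+\varphi)(x)-(P+\varphi)(\bar x)=O(\eta^2).$$

*Proof.* At $x$ and $\bar x$, the function $P+\varphi$ agrees with one quadratic $\tilde P$, defined on the coordinate subspace of the common support. We have $\nabla\tilde P(x)=O(\eta)$, and hence $\nabla\tilde P(\bar x)=0$. Writing $^+$ for the pseudoinverse,
$$\tilde P(x)-\tilde P(\bar x)=\tfrac12\nabla\tilde P(x)^\top(\nabla^2\tilde P)^+\nabla\tilde P(x)=O(\eta^2).\qquad∎$$

## Appendix C. Property (Q) for the Two Models

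### C.1 One component

When $r=1$, changing the penalties is equivalent to changing the right-hand sides of the constraints.

**Lemma C.1.** Outside exceptional sets of the form described in Theorem 3.2, every stationary point has property (Q).

*Proof.* In (1.1), substitute $(A,B)=\mu_1(a,b)$ and divide by $\mu_1^2$. This gives
$$\min\ b^\top(\Sigma+\mu I)b-2a^\top\Sigma b+\|b\|_1\quad\text{s.t. }\|a\|^2=\theta:=\mu_1^{-2}.$$
In (1.2), substitute $(A,B)=(\tau_2a,\tau_1b)$ and divide by $\tau_1\tau_2$. This gives
$$\min\ -a^\top X^\top Yb+\|a\|_1+\|b\|_1\quad\text{s.t. }(a^\top M_xa,\ b^\top M_yb)=\theta:=(\tau_2^{-2},\tau_1^{-2}).$$
These scalings preserve (Q). In both problems $\nabla_\theta\mathcal L=-s$.

Let $\theta$ lie outside the exceptional set of Lemma B.1. Along a test sequence we then have $s-\bar s=O(\eta)$. Therefore the fixed quadratic $P=\mathcal L(\cdot,\bar s,\theta)$ satisfies the hypothesis of Lemma B.2. Since $P+\varphi$ equals the objective on the feasible set, (Q) follows.

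For (1.1), the exceptional set is the zero set of a nonzero univariate polynomial, so it is finite. For (1.2), clearing denominators gives a nonzero polynomial in $(\tau_1,\tau_2)$. ∎

### C.2 Sparse CCA

Take $\theta=(X,Y)$ and, with symmetric multipliers $S,S'$,
$$\mathcal L=-\mathrm{Tr}(A^\top X^\top YB)+\tfrac12\langle S,A^\top M_xA-I\rangle+\tfrac12\langle S',B^\top M_yB-I\rangle.$$
Put $W=YB-(1-\alpha)XAS$, so that $\nabla_X\mathcal L=-WA^\top$. Along a test sequence there is $Z\in\partial\|A\|_{2,1}$ with
$$X^\top W=\alpha AS+\tau_1Z+O(\eta). \tag{C.1}$$
Let $a_j^\top$ be the rows of $A$. Multiplying (C.1) by $A^\top$ gives
$$A^\top X^\top YB=S+\tau_1A^\top Z+O(\eta),\qquad A^\top Z=\sum_{a_j\neq0}\frac{a_ja_j^\top}{\|a_j\|}. \tag{C.2}$$
Define $W'$ in the same way for the second block.

**Lemma C.2.** In each case of Theorem 3.3, $W$ and $W'$ have rank $r$ at every stationary point with $F\le F_0$.

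*Proof.* At such a point, (C.1) and (C.2) hold with $\eta=0$. Suppose $Wu=0$ for a unit vector $u$. Then (C.1) gives
$$\tau_1u^\top A^\top Zu=-\alpha(Au)^\top ASu. \tag{C.3}$$
The left side is positive, because $A$ has rank $r$. This rules out case (a). In case (c), we have $S=\tau_2\|B\|_1-F>0$ by (C.2), so the right side is nonpositive.

In case (b), put $\Lambda=F_0+2r$. The constraints give $\|A^\top X^\top YB\|_2\le(1-\alpha)^{-1}\le2$. Hence $\tau_1\|A\|_{2,1}\le\Lambda$, and (C.2) gives $\|S\|_2\le2+\Lambda\le2\Lambda$. Both $\|A\|_2$ and every $\|a_j\|$ are at most $\Lambda/\tau_1$. Thus (C.3) implies
$$\tau_1^2\|Au\|^2/\Lambda\le2\alpha\Lambda^2\|Au\|/\tau_1.$$
But $\|Au\|\ge\|M_x\|_2^{-1/2}\ge1/\max\{1,\|X\|_2\}$, which contradicts (b). The same argument applies to $W'$. ∎

**Lemma C.3.** For generic $(X,Y)$, in each case of Theorem 3.3, every stationary point with $F\le F_0$ has property (Q).

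*Proof.* We first show that the column spaces are stable. Along a test sequence, Lemma B.1 gives $WA^\top=\bar W\bar A^\top+O(\eta)$. By Lemma C.2, $W^+$ is eventually bounded, so $A=\bar AG+O(\eta)$ for some $G\to I$. The constraints imply $G^\top G=I+O(\eta)$. Taking the polar factor of $G$, and treating $B$ likewise, we find orthogonal $Q_1,Q_2\to I$ with
$$x':=(\bar AQ_1,\bar BQ_2)\in\mathcal M,\qquad\|x-x'\|=O(\eta).$$

Next we compare $x$ with $x'$. We have
$$\|\bar AQ_1\|_{2,1}-\|A\|_{2,1}=\langle Z,\bar AQ_1-A\rangle+O(\eta^2).$$
On a zero row of $\bar A$ this identity is exact, and on a nonzero row it is Taylor's formula. The same holds for $B$. Add these identities, weighted by $\tau_1$ and $\tau_2$, to the Taylor expansion of $\mathcal L$ at $x$. Both points are feasible, and the total linear term is the residual vector applied to $x'-x$. Hence
$$F(x')-F(x)=O(\eta^2).$$

It remains to compare $x'$ with $\bar x$. Put $\Gamma=\bar A^\top X^\top Y\bar B$ and $Q=Q_2Q_1^\top$. Then
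$$F(x')-F(\bar x)=\mathrm{Tr}\,\Gamma-\mathrm{Tr}(\Gamma Q).$$
By (C.2), $\Gamma$ is symmetric and $Q_1^\top\Gamma Q_2$ is symmetric up to $O(\eta)$. Conjugating by $Q_1$ gives $\Gamma Q-Q^\top\Gamma=O(\eta)$.

The required bound is now a case of [20, Theorem 3], and we give a short direct proof. Write $Q=\operatorname{cay}(\Xi):=(I+\Xi)(I-\Xi)^{-1}$ with $\Xi\to0$ skew-symmetric. Then
$$\Gamma Q-Q^\top\Gamma=2(I+\Xi)^{-1}(\Xi\Gamma+\Gamma\Xi)(I-\Xi)^{-1}.$$
So $\Xi$ is within $O(\eta)$ of a skew-symmetric $\Xi_0$ with $\Xi_0\Gamma+\Gamma\Xi_0=0$. By the same identity, every $\operatorname{cay}(t\Xi_0)$ is a critical point of $\mathrm{Tr}(\Gamma\,\cdot)$ on the orthogonal group. The value along this curve is therefore constant and equal to $\mathrm{Tr}\,\Gamma$. Since $Q$ is within $O(\eta)$ of the critical point $\operatorname{cay}(\Xi_0)$, we get $\mathrm{Tr}(\Gamma Q)=\mathrm{Tr}\,\Gamma+O(\eta^2)$. ∎

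### C.3 Sparse PCA

Take $\theta=X$, $\varphi=\sum_j\mu_j\|B_j\|_1$, and
$$h=\mathrm{Tr}(X\Phi X^\top)+\mu\|B\|^2,\qquad\Phi=BB^\top-AB^\top-BA^\top.$$
Along a test sequence there are a symmetric multiplier $S$ and a subgradient $Z\in\partial\varphi(B)$ with
$$\Sigma B=AS+O(\eta),\qquad\Sigma(A-B)=\mu B+\tfrac12Z+O(\eta). \tag{C.4}$$
For generic $X$, Lemma B.1 gives
$$X\Phi=X\bar\Phi+O(\eta). \tag{C.5}$$
This estimate is unchanged by a common rotation of the columns of $A$ and $B$, whereas $S$ is not. We therefore replace $S$ by the rotation-invariant multiplier
$$K=ASA^\top=\Sigma BA^\top+O(\eta).$$

**Lemma C.4.** If $K-\bar K=O(\eta)$ along a test sequence, then $F(x)-F(\bar x)=O(\eta^2)$.

*Proof.* Let $P=h+\mathrm{Tr}(A^\top\bar KA)$. Since $AS=KA$, we have
$$\nabla_AP=2(\bar KA-\Sigma B)=2(\bar K-K)A+O(\eta)=O(\eta).$$
Also $\nabla_BP+Z=O(\eta)$ by (C.4). Apply Lemma B.2 and use $\mathrm{Tr}(\bar A^\top\bar K\bar A)=\mathrm{Tr}\,\bar K$. With $\pi=I-AA^\top$, this gives
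$$F(x)-F(\bar x)=\mathrm{Tr}\,\bar K-\mathrm{Tr}(A^\top\bar KA)+O(\eta^2)=\mathrm{Tr}(\pi\bar K\pi)+O(\eta^2).$$
Since $\pi K=0$, we have $\pi\bar K=O(\eta)$. Hence $\pi\bar K\pi=(\pi\bar K)\bar K^+(\bar K\pi)=O(\eta^2)$. ∎

Let $\Pi$ be the orthogonal projector onto the range of $\Sigma$. Because $K$ is symmetric and $K=\Sigma BA^\top+O(\eta)$,
$$K=\Pi K\Pi+O(\eta),\qquad\bar K=\Pi\bar K\Pi. \tag{C.6}$$

**Lemma C.5.** For generic $X$, every stationary point satisfying (N) has property (Q).

*Proof.* By (C.4), $\Sigma BB^\top\Sigma=K^2+O(\eta)$. Therefore
$$\Sigma^2+\Sigma\Phi\Sigma=\Sigma^2+K^2-\Sigma K-K\Sigma+O(\eta)=(\Sigma-K)^2+O(\eta).$$
Let $T$ be the restriction of $\Sigma-\Pi K\Pi$ to the range of $\Sigma$. By (C.5) and (C.6),
$$T(T-\bar T)+(T-\bar T)\bar T=T^2-\bar T^2=O(\eta).$$
Condition (N) says that the linear map $E\mapsto\bar TE+E\bar T$ is invertible. Since $T\to\bar T$, the maps $E\mapsto TE+E\bar T$ eventually have uniformly bounded inverses. Thus $T-\bar T=O(\eta)$, and so $K-\bar K=O(\eta)$. Lemma C.4 applies. ∎

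**Lemma C.6.** For generic $X$, in cases (a)–(c) of Theorem 3.4, every stationary point has property (Q).

*Proof.* For (a) and (b) we verify (N), omitting the bars. At a stationary point, (C.4) gives
$$S=B^\top\Sigma A=B^\top\Sigma B+\mu B^\top B+\tfrac12B^\top Z. \tag{C.7}$$
In particular $B^\top Z$ is symmetric. Its diagonal entries are $\mu_j\|B_j\|_1$.

(a) We claim that $B^\top Z\succeq0$. This is clear for $r=1$. For $r=2$, the square of the off-diagonal entry is
$$(B_1^\top Z_2)(B_2^\top Z_1)\le\mu_1\mu_2\|B_1\|_1\|B_2\|_1,$$
which proves the claim. By (C.7), $B^\top\Sigma B\preceq\kappa S$ with $\kappa=\lambda_1/(\lambda_1+\mu)<1$. For every vector $z$,
$$z^\top Kz=\langle Xz,XBA^\top z\rangle\le\|Xz\|\,(\kappa\,z^\top Kz)^{1/2}.$$
Thus $K\preceq\kappa\Sigma$. So $\Sigma-K$ is positive definite on the range of $\Sigma$, and (N) holds.

(b) The trace of (C.7) gives
$$\mu\|B\|^2\le\langle XB,XA\rangle-\|XB\|^2\le\tfrac14\|XA\|^2\le\tfrac14(\lambda_1+\dots+\lambda_r)<\mu.$$
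So $\Sigma^+K=\Pi BA^\top$ has spectral norm below one. Its eigenvalues on the range of $\Sigma$ are the generalized eigenvalues of $(K,\Sigma)$. Again $\Sigma-K$ is positive definite on that range.

(c) The column $\bar B_j$ minimizes the convex function
$$b\mapsto\|X(\bar A_j-b)\|^2+\mu\|b\|^2+\mu_j\|b\|_1.$$
Comparison with $b=0$ gives $\|\Sigma(\bar A_j-\bar B_j)\|\le\lambda_1$. Hence at most $4\lambda_1^2/\mu_j^2$ entries of this vector have magnitude at least $\mu_j/2$. By the hypothesis, there is a set $J$ of $n$ rows with
$$|[\Sigma(\bar A-\bar B)]_{ij}|<\mu_j/2\quad\text{for all } i\in J\text{ and all }j.$$
By (C.4), these rows of $B$ eventually vanish along a test sequence. For $i\in J$, the $i$-th column of $\Sigma\Phi$ then equals that of $-K$, up to $O(\eta)$. So (C.5) gives $(K-\bar K)_{JJ}=O(\eta)$.

By (C.6), $K-\bar K=X^\top EX+O(\eta)$ for some $n\times n$ matrices $E$. For generic $X$, every $n$ columns are independent, so the submatrix $X_J$ is invertible. From $X_J^\top EX_J=O(\eta)$ we get $E=O(\eta)$. Lemma C.4 applies. ∎

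## Appendix D. Linear Convergence of A-ManPG

Fix a level $F_0$ and write $\Delta_k=F(x_k)-F(x_{k+1})$. All constants in this section are uniform over runs with $F(x_0)\le F_0$.

Retraction may destroy sparsity, so $\operatorname{res}(x_k)$ need not be small. Following the idea of [10], we compare $x_k$ with a nearby point whose residual is small.

**Lemma D.1.** There is $C_0$ such that, for every $k$,
$$\|D_k^A\|^2+\|D_k^B\|^2+\|x_{k+1}-x_k\|^2\le C_0\Delta_k.$$
Moreover, there is $y_k\in\mathcal M$ with
$$\|y_k-x_k\|^2+\operatorname{res}(y_k)^2\le C_0\Delta_k,\qquad0\le F(x_k)-F(y_k)\le C_0\Delta_k.$$

*Proof.* Let $q_A(D)$ be the objective of the $A$-subproblem minus $f(A_k)$, and put $m_A=-q_A(D_k^A)$. Strong convexity gives $m_A\ge\|D_k^A\|^2/(2t_1)$.

The gradient of $H$ is Lipschitz, and it is bounded on the sublevel set. The function $f$ is convex and Lipschitz. Hence (A.1) gives a constant $c$ such that, for $\sigma\in[0,1]$,
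$$F(R_{A_k}(\sigma D_k^A),B_k)-F(x_k)\le-\sigma m_A-\frac{\sigma}{2t_1}\|D_k^A\|^2+c\sigma^2\|D_k^A\|^2. \tag{D.1}$$
The line search succeeds whenever $c\sigma\le1/t_1-\delta$, so the accepted $\sigma$ is bounded away from zero. The acceptance test gives $\|D_k^A\|^2=O(\Delta_k)$, and then (D.1) gives $m_A=O(\Delta_k)$.

The $B$-step is treated identically. On the Euclidean factor, $g$ need not be Lipschitz, because the errors in (A.1) vanish. The first assertion now follows from (A.1).

For $y=(A,B)\in\mathcal M$, let $D$ be the projection of $A-A_k$ onto $\mathrm T_{A_k}\mathcal M_1$. From $q_A(D)\ge-m_A$ and the last bound in (A.1),
$$\langle\nabla_AH(x_k),A-A_k\rangle+f(A)-f(A_k)\ge-m_A-c'\|A-A_k\|^2.$$
The corresponding inequality for $B$ involves $\nabla_BH(A_{k+1},B_k)$. Replacing this by $\nabla_BH(x_k)$ costs
$$O(\|A_{k+1}-A_k\|\,\|B-B_k\|)=O(\Delta_k+\|B-B_k\|^2).$$
Add the two inequalities and expand $H$ at $x_k$. This yields constants $b,\rho>0$ with
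$$F(y)\ge F(x_k)-b\Delta_k-\rho\|y-x_k\|^2\quad\text{for all }y\in\mathcal M. \tag{D.2}$$

Let $y_k$ minimize $F(y)+2\rho\|y-x_k\|^2$ on $\mathcal M$. Comparison with $y=x_k$, together with (D.2), gives
$$\rho\|y_k-x_k\|^2\le b\Delta_k,\qquad0\le F(x_k)-F(y_k)\le2b\Delta_k.$$
The optimality condition at $y_k$ gives $\operatorname{res}(y_k)\le4\rho\|y_k-x_k\|$. ∎

Since $\Delta_k\to0$ and $\operatorname{res}$ is lower semicontinuous, every limit point is stationary. The first part of the next lemma is the usual passage from exponent $1/2$ to a linear rate [1].

**Lemma D.2.**

1. If a run has a limit point with property (Q), it converges linearly to that point.
2. If every stationary point with $F\le F_0$ has property (Q), then A-ManPG has logarithmic complexity at level $F_0$.

*Proof.* (1) Let $\bar x$ be the limit point, and let $v_k=F(x_k)-F(\bar x)\downarrow0$. Apply (Q) at $y_k$. This gives a ball around $\bar x$ and a constant $C_1\ge2$ such that $v_k\le C_1\Delta_k$ whenever $k$ is large and $x_k$ is in the ball. For such $k$,
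$$v_{k+1}\le(1-1/C_1)v_k,\qquad\|x_{k+1}-x_k\|\le\sqrt{C_0v_k}. \tag{D.3}$$
The path from $x_k$ up to its first exit from the ball therefore has length $O(\sqrt{v_k})$. Choose $k$ with $\|x_k-\bar x\|$ and $v_k$ small enough. Then no exit occurs, and (D.3) gives linear convergence.

(2) Cover the compact set of stationary points with $F\le F_0$ by finitely many open neighborhoods on which (Q) holds. Let $V$ be the finite set of values of $F$ at their centers. On the rest of the sublevel set, $\operatorname{res}$ is bounded away from zero. Thus $\operatorname{dist}(F(y),V)=O(\operatorname{res}(y)^2)$ on the whole sublevel set. By Lemma D.1, there is $C_1\ge2$ such that
$$\operatorname{dist}(F(x_k),V)\le C_1\Delta_k\quad\text{for every run and every }k. \tag{D.4}$$
Consequently $F(x_k)$ decreases to a point of $V$. With $v_k$ the gap to that point, (D.3) holds for all large $k$. This proves the first property in Definition 3.1, with $\varrho=\sqrt{1-1/C_1}$.

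For the second property, fix $u>0$ and consider the indices with $u<\Delta_k\le2u$. The corresponding values $F(x_k)$ are more than $u$ apart. By (D.4), they lie in $|V|$ intervals of length $4C_1u$. There are therefore at most $|V|(4C_1+1)$ such indices.

If $x_k$ is not $\epsilon$-stationary, then
$$\epsilon^2/C_0<\Delta_k\le F_0-\min_{\mathcal M}F.$$
This range is covered by $O(\log(2/\epsilon))$ intervals of the form $(u,2u]$, which proves the bound. ∎

**Proof of Theorems 3.2–3.4.** Lemmas C.1, C.3 and C.6, respectively, verify the hypothesis of Lemma D.2(2). The last assertion of Theorem 3.4 follows from Lemma C.5 and Lemma D.2(1). ∎
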